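# Averaged-SGDmax: Averaging √d Models Gives a Dimension-Free Generalization Gap for Lipschitz Adversarial Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training overfits when it is run for long, and its stability-based generalization bounds grow with the training time. Averaging $K$ models trained on random subsamples stabilizes any algorithm with bounded outputs. However, the average has a Monte Carlo error $1/\sqrt K$, which suggests that $n$ samples call for $n$ models. How many models are really needed? We show that far fewer can suffice. For any training algorithm with outputs in the unit ball of $\mathbb R^d$ and any 1-Lipschitz loss, convex or not, a suitably randomized average of $K$ models has expected generalization gap

$$\tilde{\mathcal O}\Big(\frac1{\sqrt n}+\min\Big\{\frac1{\sqrt K},\ \frac1K\sqrt{\frac dn}\Big\}\Big).$$

Once $K$ exceeds $d/n$, the second term decays as $1/K$, and $\min\{n,\sqrt d\}$ models give the rate $\tilde{\mathcal O}(1/\sqrt n)$. For convex losses, the same bound holds for the excess risk when arbitrary empirical risk minimizers are averaged, even if each of them overfits. Both bounds are tight up to logarithmic factors. The gap bound is tight for every $d$, among averages with data-independent weights and data-independent subsamples of linear size. The excess risk bound is tight for $d\ge n$, among all convex combinations of $K$ minimizers, including adaptive ones.

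## 1 Introduction

In adversarial training, the robust test error often rises while the robust training error is still falling. This is known as *robust overfitting* [15]. It has a counterpart for convex losses. When the dimension $d$ is proportional to the sample size $n$, an empirical risk minimizer (ERM) can have constant excess risk [11], even if it is unique [6].

A line of work studies robust overfitting through algorithmic stability [26, 23]. Consider SGD on a convex adversarial loss (SGDmax) with attack radius $\epsilon$, run until the training loss is $\mathcal O(1/s)$. Its generalization bound is $\mathcal O(\epsilon s+s/n)$. Xiao, Zhang, Luo and Ozdaglar [24] removed the sample size-independent term with Smoothed-SGDmax, which combines an accurate proximal step with weight averaging. Their bound $\mathcal O(s/n)$, and its weakly convex extension [25], still grow as training proceeds.

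Averaging over *subsamples* gives bounds that do not depend on the training time. The results of Soloff, Barber and Willett [18, 19] imply that the average of $K$ bounded models, each trained on a random half of the data, has gap $\mathcal O(1/\sqrt n+1/\sqrt K)$. Here a sample size-independent term appears again. It looks unavoidable, since the average can really be at distance $1/\sqrt K$ from its mean. Making this term negligible takes $n$ training runs. This leads to the question of this paper:

*How many models must be averaged to remove the overfitting of an arbitrary training algorithm?*

For 1-Lipschitz losses on the unit ball, the answer is governed by

$$\Gamma(x)=\frac1{\sqrt x}+\min\Big\{\frac1{\sqrt K},\ \frac1K\sqrt{\frac dx}\Big\}.\tag{1.1}$$

We propose Averaged-SGDmax, which averages $K$ runs of a base algorithm using random sampling rates and random weights. Its expected gap is $\tilde{\mathcal O}(\Gamma(n))$. Thus averaging divides the uniform convergence rate $\sqrt{d/n}$ by $K$, until the rate $1/\sqrt n$ is reached. The Monte Carlo error does not become smaller. The improvement arises because its *distribution* barely changes when a typical example is removed. When $d$ is proportional to $n$, the number of models drops from $n$ to $\sqrt n$.

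For convex losses, the algorithm also attains the trade-off of Smoothed-SGDmax up to logarithms, for $\sqrt n\le s\le n$ and any base optimizer with training loss $\mathcal O(1/s)$. Sec. 3 gives the two lower bounds. Table 1 compares the results.

Table 1: Generalization bounds for 1-Lipschitz losses on the unit ball, omitting logarithms. The lower bound is for the averaging schemes of Thm. 3.1.

| | Further assumptions | Upper bound | Lower bound in $K$ |
|---|---|---|---|
| SGDmax [23] | convex, smooth standard loss | $\epsilon s+s/n$ | – |
| Smoothed-SGDmax [24] | convex loss | $s/n$ | – |
| Any single model [17] | none | $\sqrt{d/n}$ | – |
| Bagging [18, 19] | none | $1/\sqrt n+1/\sqrt K$ | – |
| Averaged-SGDmax (this paper) | none | $\Gamma(n)$ | $\Omega(\Gamma(n))$ |

The proofs are in Appendix A, related work is in Appendix B, and the standard tools we use are in Appendix C.

## 2 Proposed Algorithm: Averaged-SGDmax

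Let $W$ be the Euclidean unit ball of $\mathbb R^d$. We consider losses $h(w;z)$ that are 1-Lipschitz in $w\in W$. This includes the adversarial loss

$$h(w;z)=\max_{\|z-z'\|\le\epsilon}g(w;z')$$

for every attack norm and radius, whenever $g$ is 1-Lipschitz in $w$. For an $L$-Lipschitz loss on a ball of radius $R$, our bounds are multiplied by $LR$.

For $S=(z_1,\dots,z_n)\sim\mathcal D^n$, let $R_S$ and $R_{\mathcal D}$ be the empirical and population risks. For an output $\hat w$, define

$$\mathcal E_{gen}=\mathbb E[R_{\mathcal D}(\hat w)-R_S(\hat w)],\qquad \mathcal E_{opt}=\mathbb E[R_S(\hat w)-\min_W R_S].$$

The expected excess risk is at most $\mathcal E_{opt}+\mathcal E_{gen}$. A *base algorithm* $A$ is any measurable, possibly randomized, map from finite datasets to $W$. SGDmax is the main example. Throughout, $C$ denotes universal constants, and

$$\Lambda=\log(3nK),\qquad \kappa=\frac1{4\sqrt\Lambda}.$$

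### 2.1 Random Rates and Random Weights

**Algorithm 1** Averaged-SGDmax

Input: dataset $S$, base algorithm $A$, number of models $K$, and $q\in(0,1]$ (by default $q=1$).

1. Independently for each $i\in[n]$, set $p_i=1$ with probability $1-q$. Otherwise draw $\theta_i$ uniformly from $[-\Lambda,\Lambda]$ and set $p_i=1/(1+e^{-\theta_i})$.
2. For $k=1,\dots,K$, put each $i$ into $B_k$ independently with probability $p_i$. Train $w_k=A(S_{B_k})$ with fresh randomness.
3. Independently for each $k$, draw $\tau_k$ uniformly from $[0,1]$ and $\gamma_k\sim\mathcal N(0,1)$. Set $t_k=\tau_k|1+\kappa\gamma_k|$.
4. Output $\hat w=\sum_k t_kw_k/\sum_k t_k$.

Marginally, each model sees each example independently with probability $1-q/2$. The algorithm differs from ordinary bagging in two ways. The rates $p_i$ are random and shared by all runs, and the output is a random convex combination.

### 2.2 Stability and Generalization

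Let $\hat w^{i\to r}$ be the output when $p_i$ is overwritten by $r\in[0,1]$ after Step 1. No run sees $z_i$ when $r=0$, and every run sees it when $r=1$.

**Theorem 2.1 (On-average stability).** *For every base algorithm, every dataset and all 1-Lipschitz functions $\phi_1,\dots,\phi_n:W\to\mathbb R$,*

$$\frac1n\sum_{i=1}^n\ \sup_{r,r'\in[0,1]}\big|\mathbb E\phi_i(\hat w^{i\to r})-\mathbb E\phi_i(\hat w^{i\to r'})\big|\le\rho,\qquad \rho:=C\Lambda^3\,\Gamma(qn).\tag{2.1}$$

**Theorem 2.2 (Generalization bound of Averaged-SGDmax).** *Assume $h$ is 1-Lipschitz. For every base algorithm and every distribution, $|\mathcal E_{gen}|\le2\rho$. In particular, $q=1$ and $K=\lceil\min\{n,\sqrt d\}\rceil$ give $|\mathcal E_{gen}|\le C\log^3(2n)/\sqrt n$.*

The loss in Thm. 2.2 need not be the one used for training. For example, the models may be trained against an inexact attack and evaluated against an exact attack with a larger radius.

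**Theorem 2.3 (Training loss of Averaged-SGDmax).** *Assume $h$ is convex and 1-Lipschitz. Suppose that on every nonempty dataset, $A$ has expected empirical suboptimality at most $\delta$. Then*

$$\mathcal E_{opt}\le\delta+q\rho,\qquad \mathbb E R_{\mathcal D}(\hat w)-\min_W R_{\mathcal D}\le\delta+3\rho.\tag{2.2}$$

Thm. 2.3 assumes nothing about the test loss of the individual models. With $\delta=0$ and $q=1$, it shows that $\min\{n,\sqrt d\}$ arbitrary ERMs suffice for excess risk $\tilde{\mathcal O}(1/\sqrt n)$.

**Interpretation of the parameters.** In the setting of Thm. 2.3, let $\sqrt n\le s\le n$ and $\delta=\mathcal O(1/s)$. Choose $q=n/s^2$ and $K=\lceil\min\{\sqrt d,n^2/s^2\}\rceil$. Then $\Gamma(qn)\le2s/n$, so

$$\mathcal E_{opt}=\tilde{\mathcal O}(1/s),\qquad |\mathcal E_{gen}|=\tilde{\mathcal O}(s/n).$$

This is the trade-off of [24]. If $A$ is SGDmax with $\lceil s^2\rceil$ steps and averaged iterates, the total cost is $\mathcal O(\min\{s^2\sqrt d,n^2\})$ gradient evaluations. Smoothed-SGDmax uses $n^2$ evaluations in each outer step. Its stability is uniform over the examples, whereas (2.1) holds on average over them.

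### 2.3 Why the Rate Is $1/K$

The random rates let us remove an example continuously, by lowering $\theta_i$. The main technical result bounds the resulting derivatives.

**Lemma 2.1.** *Let $d\le nK$, and fix the rates $p$ and a set $V\subseteq[n]$. Let $\sigma_i=\mathbf 1\{i\in B_1\}-p_i$. For all 1-Lipschitz $\phi_i$,*

$$\sum_{i\in V}\big|K\,\mathbb E[\sigma_i\phi_i(\hat w)]\big|\le C\Lambda^2\sqrt{|V|}\Big(1+\frac{\sqrt d}K\Big).\tag{2.3}$$

Two effects each contribute a factor $1/\sqrt K$. First, at polynomial precision the average carries $\tilde{\mathcal O}(d)$ bits, so it carries only $\tilde{\mathcal O}(d/K)$ bits about each run. Second, a gradient at the average has inner product about $1/\sqrt K$ with a typical model, provided that the models share no dominant direction. We remove the dominant directions by ridge regression of one model on the others. The regressed part can then be absorbed into a small change of the other models' weights. The random weights make this possible.

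## 3 Minimax Lower Bounds

An *averaging scheme* calls $A$ on at most $K$ subsamples $S_{B_k}$ and outputs a convex combination $\sum_k\pi_kw_k$ of the answers. It does not know $\mathcal D$. We call it *oblivious* if the sets $B_k$ and the weights $\pi_k$ are drawn independently of the data and the answers. Alg. 1 and ordinary subsample bagging are oblivious.

**Theorem 3.1 (Lower bound on the generalization gap).** *Let $n,d,K\ge1$. Consider any oblivious scheme with $\mathbb E\sum_k\pi_k|B_k|\ge n/4$. There are a 1-Lipschitz loss, a distribution and a base algorithm for which $\mathcal E_{gen}\ge\Gamma(n)/C$.*

The next theorem allows subsamples of any size. It also allows the subsamples and weights to depend on the data, the loss and the earlier answers.

**Theorem 3.2 (Lower bound on the excess risk).** *Let $d\ge n\ge2$ and $K\ge1$. Consider any averaging scheme. There are a convex 1-Lipschitz loss, a distribution and a base algorithm that always returns an exact ERM, for which*

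$$\mathbb E R_{\mathcal D}(\hat w)-\min_W R_{\mathcal D}\ge\frac{\Gamma(n)}{C\log^5 n}.$$

The loss in Thm. 3.2 is a finite maximum of linear functions of $w$. It is therefore the adversarial loss of a linear standard loss with finite perturbation sets. Together, Thm. 2.3 and 3.2 show that for $d\ge n$, averaging $\tilde\Theta(\min\{n,\sqrt d\})$ ERMs is necessary and sufficient in the worst case for excess risk $\tilde{\mathcal O}(1/\sqrt n)$.

## 4 Conclusion

We determined, up to logarithms, the worst-case generalization gap of the best oblivious average of $K$ models trained on linear-size subsamples, for Lipschitz losses on a ball. For convex losses and $d\ge n$, we also determined the worst-case excess risk of the best average of $K$ ERMs. In both cases the Monte Carlo rate $1/\sqrt K$ gives way to $\sqrt{d/n}/K$ at $K=d/n$.

Our guarantees are in expectation. Without convexity they control the gap but not the training loss of the average. The upper bound uses the random rates and weights, and we do not know whether it holds for ordinary bagging.

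## A Proof of Theorems

The weights satisfy $\mathbb Et_k\ge1/2$ and $\mathbb Et_k^2=(1+\kappa^2)/3\le1/2$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have $\mathbb Ee^{-t_k/2}\le e^{-3/16}$. Markov's inequality gives

$$\Pr\Big[\sum_kt_k<K/4\Big]\le e^{-K/16}.\tag{A.1}$$

Below, $N$ and $N'$ denote fresh standard Gaussian vectors.

### A.1 Proof of Lemma 2.1

The rates are fixed, so the $K$ runs are i.i.d. Since $\mathbb E\sigma_i=0$, we may assume $\phi_i(0)=0$. Extend $\phi_i$ to $\mathbb R^d$ by composing it with the projection onto $W$. Then $|\phi_i|\le1$. Errors of size $C/n$ per index are harmless, because $|V|/n\le\sqrt{|V|}$.

**Step 0: small $K$.** Suppose $K<16\Lambda$. Let $O=\hat w+N/(nK\sqrt d)$. Replacing $K\phi_i(\hat w)$ by $K\phi_i(O)$ costs at most $1/n$. By symmetry among the runs and Lemma C.1(a, c), $I(B_1;O)\le d\Lambda/K$. Lemma C.1(d) bounds the resulting sum by

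$$\sqrt{|V|Kd\Lambda}\le64\Lambda^2\sqrt{|V|d}/K.$$

From now on, assume $K\ge16\Lambda$.

**Step 1: removing the normalization.** Let $D=d+1$ and $x_k=(w_k,1)/3\in\mathbb R^D$. The map

$$\psi(y,t)=\frac{y}{\max\{t,\ 1/4,\ \|y\|\}}$$

sends $\mathbb R^D$ to $W$. Its denominator is 1-Lipschitz and at least $\max\{1/4,\|y\|\}$, so $\psi$ is 8-Lipschitz. Hence

$$\Phi_i(x)=\frac K{24}\,\phi_i\big(\psi(3x/K)\big)$$

is 1-Lipschitz.

Let $m=\lceil K/2\rceil$. For $k\le m$, put $v_k=\min\{|1+\kappa\gamma_k|,2\}\,x_k$, so that $\|v_k\|\le1$. Let $H$ be the matrix with columns $\tau_kx_k$ for $k>m$, and let $\gamma=(\gamma_k)_{k>m}$. Define

$$Q=\sum_{k\le m}\tau_kv_k+H\mathbf 1+\kappa H\gamma.$$

If all $|\kappa\gamma_k|\le1$ and $\sum_kt_k\ge K/4$, then $Q=\sum_kt_kx_k$ and $K\phi_i(\hat w)=24\Phi_i(Q)$. By (A.1), this event fails with probability at most $2Ke^{-8\Lambda}+e^{-K/16}\le1/(nK)$. Both $K\phi_i(\hat w)$ and $24\Phi_i(Q)$ are bounded by $K$ in absolute value. It therefore suffices to bound $\sum_{i\in V}|\mathbb E\sigma_i\Phi_i(Q)|$.

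**Step 2: regression on the other models.** Let

$$\lambda=128\Lambda^2,\qquad M=\lambda I+HH^\top,\qquad \Sigma=\mathbb Ev_1v_1^\top.$$

Since $\Sigma\preceq4\mathbb Ex_1x_1^\top$ and $K-m\ge m/2$,

$$\mathbb EHH^\top=\frac{K-m}3\,\mathbb Ex_1x_1^\top\succeq\frac m{24}\Sigma.$$

Split $\lambda I$ into $\lceil\lambda\rceil$ equal parts. Then $(\mathbb EM)^{-1/2}M(\mathbb EM)^{-1/2}$ is a sum of independent positive semidefinite matrices of norm at most $1/\lambda$, with mean $I$. By Lemma C.2, outside an event of probability $De^{-\lambda/8}\le1/n$,

$$m\Sigma\preceq48M.\tag{A.2}$$

For every $H$ we have $|\mathbb E[\sigma_i\Phi_i(Q)\mid H]|\le1$, because $Q-\tau_1v_1$ is independent of $\sigma_i$ given $H$. Thus the exceptional event is harmless.

Condition on an $H$ satisfying (A.2), and absorb $H\mathbf 1$ into $\Phi_i$. By mollification, we may assume that $\Phi_i$ is $C^1$ with $\|\nabla\Phi_i\|\le1$. Define

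$$P=\lambda M^{-1},\qquad c=H^\top M^{-1}v_1.$$

Then $v_1=Pv_1+Hc$. Both summands have norm at most 1, since $0\preceq P\preceq I$. From (A.2), $M\succeq\lambda I$ and $M\succeq HH^\top$, we get

$$\|c\|^2\le\frac1\lambda,\qquad \mathbb Ecc^\top\preceq\frac{48}mH^\top M^{-1}H\preceq\frac{48}mI,\qquad P\Sigma P\preceq\frac{48\lambda}mI.\tag{A.3}$$

Let $u$ be uniform on $[0,1]$ and independent of everything else. Put $a=uc/\kappa$. Then

$$\|a\|^2\le\frac1{8\Lambda},\qquad \|\mathbb Eaa^\top\|\le\frac{C\Lambda}m.\tag{A.4}$$

**Step 3: splitting the first model.** Let

$$U=\sum_{k\le m}\tau_kv_k+\frac{N}{n\sqrt D},\qquad U_-=U-\tau_1v_1.$$

The added noise costs at most $1/n$ per index. For fixed $y$, integrate along the segment from $y+tHc$ to $y+tv_1$, and substitute $t=\tau+u$. This gives

$$\int_0^1\big[\Phi_i(y+tv_1)-\Phi_i(y+tHc)\big]dt=\iint_{\substack{\tau,u\ge0\\ \tau+u\le1}}\langle\nabla\Phi_i(y+\tau v_1+uHc),Pv_1\rangle\,d\tau\,du.$$

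Taking $y=U_-+\kappa H\gamma$, we obtain $\mathbb E[\sigma_i\Phi_i(U+\kappa H\gamma)]=E_i+F_i$, where

$$E_i=\mathbb E\big[\sigma_i\Phi_i(U_-+\kappa H\gamma+\tau_1Hc)\big],$$

$$F_i=\mathbb E\big[\sigma_i\mathbf 1\{\tau_1+u\le1\}\langle\nabla\Phi_i(U+\kappa H(\gamma+a)),Pv_1\rangle\big].$$

**Step 4: the terms $F_i$.** Define

$$\xi_i=\mathbf 1\{\tau_1+u\le1\}\big\langle\nabla\Phi_i(U+\kappa H(\gamma+a)),\ Pv_1+N'/\sqrt m\big\rangle.$$

Then $F_i=\mathbb E\sigma_i\xi_i$. All the $\xi_i$ are functions of the single observation

$$O=\big(\tau_{1:m},\ u,\ U,\ \gamma+a,\ Pv_1+N'/\sqrt m\big).$$

We first bound the information in $O$. Let $Z_k=(B_k,v_k)$. The pair $(\tau_{1:m},u)$ is independent of $Z_{1:m}$. By symmetry and Lemma C.1(a, c),

$$I(Z_1;U\mid\tau_{1:m},u)\le\frac1m\,I(Z_{1:m};U\mid\tau_{1:m},u)\le\frac D{2m}\log(1+m^2n^2)\le\frac{D\Lambda}m.$$

Given $(Z_1,\tau_{1:m},u)$, the last three components of $O$ are independent. Lemma C.1(b, c) therefore gives

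$$I(B_1;O)\le\frac{D\Lambda}m+\frac12+\frac m2.\tag{A.5}$$

Next we bound $\mathbb E\xi_i^2$. The noise $N'$ contributes at most $1/m$. For the remaining part, condition on everything except $\gamma$, and remove the shift $a$ by Lemma C.3(a) and (A.4). We get

$$\mathbb E\xi_i^2\le\frac1m+e^{-\Lambda}+e\,\mathbb E\langle\nabla\Phi_i(U+\kappa H\gamma),Pv_1\rangle^2.$$

The vector $U$ is symmetric in the first $m$ runs. So the last expectation equals

$$\frac1m\,\mathbb E\sum_{k\le m}\langle\nabla\Phi_i(U+\kappa H\gamma),Pv_k\rangle^2\le\frac1m\,\mathbb E\Big\|\sum_{k\le m}Pv_kv_k^\top P\Big\|\le\frac{96\lambda+\log D}m.$$

The last step uses Lemma C.2 and (A.3). Since $\log D\le\Lambda$, we have $\mathbb E\xi_i^2\le C\Lambda^2/m$. Lemma C.1(d) and (A.5) now give

$$\sum_{i\in V}|F_i|\le C\sqrt{|V|\,\frac{\Lambda^2}m\Big(\frac{D\Lambda}m+m\Big)}\le C\Lambda^{3/2}\sqrt{|V|}\Big(1+\frac{\sqrt d}K\Big).\tag{A.6}$$

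**Step 5: the terms $E_i$.** For fixed $y$, define

$$g_i(y)=\mathbb E\nabla\Phi_i(U_-+\kappa Hy),\qquad G_i(y)=\mathbb Eg_i(\gamma+y).$$

Both have norm at most 1. The pair $(U_-,\gamma)$ is independent of the first run, so $\mathbb E[\sigma_i\Phi_i(U_-+\kappa H\gamma)]=0$. Subtracting this term and integrating along $Hc$ gives

$$E_i=\mathbb E\big[\sigma_i(1-u)\langle G_i(0),Hc\rangle\big]+\mathbb E\big[\sigma_i(1-u)\langle G_i(a)-G_i(0),Hc\rangle\big].\tag{A.7}$$

For suitable deterministic signs $\varepsilon_i$, the absolute values of the first terms sum to at most

$$\mathbb E\Big\|\sum_{i\in V}\varepsilon_i\sigma_iG_i(0)\Big\|\le\sqrt{|V|},$$

because the $\sigma_i$ are independent and centered.

For the second terms, take fresh independent copies $\gamma^{(1)},\dots,\gamma^{(m)}$ of $\gamma$. Define

$$\hat G_i=\frac1m\sum_{l\le m}g_i(\gamma^{(l)}+a),\qquad \xi_i'=(1-u)\big\langle\hat G_i-G_i(0),\ Hc+N'/\sqrt m\big\rangle.$$

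The second term of (A.7) equals $\mathbb E\sigma_i\xi_i'$. All the $\xi_i'$ are functions of

$$O'=\big(u,\ (\gamma^{(l)}+a)_{l\le m},\ Hc+N'/\sqrt m\big).$$

Lemma C.1(b, c) gives $I(B_1;O')\le m$. By Lemma C.3(b) and (A.4),

$$\mathbb E(\xi_i')^2\le2\,\mathbb E\|\hat G_i-G_i(0)\|^2\le\frac2m+2\,\mathbb E\|G_i(a)-G_i(0)\|^2\le\frac{C\Lambda}m.$$

Lemma C.1(d) yields $\sum_{i\in V}|E_i|\le C\sqrt{\Lambda|V|}$. Together with (A.6), this proves (2.3). □

### A.2 Proof of Thm. 2.1

Let $f_i(r)=\mathbb E\phi_i(\hat w^{i\to r})$ and $\omega_i=\sup f_i-\inf f_i$. We prove one bound for each term of the minimum in $\Gamma$.

**The dimension-free bound.** This part adapts the argument of [18, 19]. Let $\mu(p)=\mathbb E[w_1\mid p]$. The weights are independent of the models. By (A.1), for every $p$,

$$\mathbb E\big[\|\hat w-\mu(p)\|^2\mid p\big]\le\mathbb E\frac{\sum_kt_k^2}{(\sum_kt_k)^2}\le\frac8K+e^{-K/16}\le\frac{24}K.$$

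The map $\mu$ is affine in each $p_i$, with a slope $\Delta_i$ that does not depend on $p_i$. Hence

$$\omega_i\le2\sqrt{24/K}+\mathbb E\|\Delta_i\|.$$

We have $\mathbb E[\sigma_iw_1\mid p]=p_i(1-p_i)\Delta_i$. Bessel's inequality gives $\sum_ip_i(1-p_i)\|\Delta_i\|^2\le1$. Moreover,

$$\mathbb E\,p_i(1-p_i)=\frac q{2\Lambda}\tanh(\Lambda/2)\ge\frac q{4\Lambda}.$$

Thus $\sum_i\mathbb E\|\Delta_i\|^2\le4\Lambda/q$, and

$$\frac1n\sum_i\omega_i\le\frac C{\sqrt K}+\sqrt{\frac{4\Lambda}{qn}}.\tag{A.8}$$

If $d>nK$, the minimum in $\Gamma(qn)$ is $1/\sqrt K$, and we are done.

**The dimension-dependent bound.** Let $d\le nK$ and $r(\theta)=1/(1+e^{-\theta})$. Every rate in $[0,1]$ is within $e^{-\Lambda}$ of the interval $[r(-\Lambda),r(\Lambda)]$. Coupling the $K$ inclusions of example $i$ shows that $f_i$ is $2K$-Lipschitz. Therefore

$$\omega_i\le4Ke^{-\Lambda}+\int_{-\Lambda}^{\Lambda}\Big|\frac d{d\theta}f_i(r(\theta))\Big|\,d\theta.$$

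The derivative in $\theta_i$ of the log-probability of $B_k$ is $\mathbf 1\{i\in B_k\}-p_i$. By symmetry among the runs,

$$\partial_{\theta_i}\mathbb E[\phi_i(\hat w)\mid p]=K\,\mathbb E[\sigma_i\phi_i(\hat w)\mid p].$$

Let $V=\{i:p_i<1\}$. The law of $\theta_i$ restricted to $\{i\in V\}$ has density $q/(2\Lambda)$ on $[-\Lambda,\Lambda]$, and the other rates are independent of it. Thus

$$\frac1n\sum_i\omega_i\le\frac2n+\frac{2\Lambda}{qn}\,\mathbb E\sum_{i\in V}\big|K\,\mathbb E[\sigma_i\phi_i(\hat w)\mid p]\big|\le\frac{C\Lambda^3}{\sqrt{qn}}\Big(1+\frac{\sqrt d}K\Big).$$

The last step uses Lemma 2.1 and $\mathbb E\sqrt{|V|}\le\sqrt{qn}$. Combining this bound with (A.8) proves (2.1). □

### A.3 Proof of Thm. 2.2

Given $S$, the law of $\hat w$ is a mixture over $r$ of the laws of $\hat w^{i\to r}$. Apply Thm. 2.1 with $\phi_i=h(\cdot;z_i)$, and then with $\phi_i=R_{\mathcal D}$. Averaging over $S$ gives

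$$\Big|\mathbb ER_S(\hat w)-\frac1n\sum_i\mathbb Eh(\hat w^{i\to0};z_i)\Big|\le\rho,\qquad \Big|\mathbb ER_{\mathcal D}(\hat w)-\frac1n\sum_i\mathbb ER_{\mathcal D}(\hat w^{i\to0})\Big|\le\rho.$$

The two sums are equal, because $\hat w^{i\to0}$ is independent of $z_i$. For the stated choice of $K$, we have $K\le n$ and $\Gamma(n)\le2/\sqrt n$. □

### A.4 Proof of Thm. 2.3

Fix $S$ and a minimizer $\bar w$ of $R_S$. Each $p_i$ equals 1 with probability $1-q$. By Thm. 2.1,

$$\mathbb ER_S(\hat w)\le\frac1n\sum_i\mathbb Eh(\hat w^{i\to1};z_i)+q\rho.$$

Let $B$ contain each index independently with probability $\bar p=1-q/2$. When $p_i$ is set to 1, each $B_k$ has the law of $B$ conditioned on $i\in B$. The weights are independent of the runs, so convexity gives

$$\mathbb Eh(\hat w^{i\to1};z_i)\le\mathbb E[h(A(S_B);z_i)\mid i\in B].$$

Averaging over $i$ and using the guarantee of $A$,

$$\frac1n\sum_i\mathbb Eh(\hat w^{i\to1};z_i)\le\frac1{n\bar p}\,\mathbb E\sum_{i\in B}h(A(S_B);z_i)\le\frac1{n\bar p}\,\mathbb E\sum_{i\in B}\big(h(\bar w;z_i)+\delta\big)=R_S(\bar w)+\delta.$$

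This bounds $\mathcal E_{opt}$. Adding the bound of Thm. 2.2 gives the excess risk. □

### A.5 Proof of Thm. 3.1

Fix an integer $1\le b\le n$. Let $z=(j,y)$ be uniform on $[b]\times\{\pm1\}$. For $B\subseteq[n]$, define

$$T_j=\sum_{i\in B}y_i\mathbf 1\{j_i=j\}.$$

Let $\alpha(B)\in\{\pm1\}^b$ be the vector of signs of the $T_j$, with ties set to $+1$. With $\nu=|B|/b$, we have $\mathbb ET_j^2=\nu$ and $\mathbb ET_j^4\le\nu+3\nu^2$. By Hölder's inequality,

$$\mathbb E|T_j|\ge\frac\nu{\sqrt{1+3\nu}}\ge\frac\nu2\sqrt{\frac bn}.$$

Examples outside $B$ are independent of $\alpha(B)$. Hence

$$\mathbb E\,\frac1n\sum_{i=1}^ny_i\,\alpha(B)_{j_i}=\frac1n\sum_j\mathbb E|T_j|\ge\frac{|B|}{2n}\sqrt{\frac bn}.\tag{A.9}$$

First take $b=1$, $h(w;z)=-y\langle e_1,w\rangle$ and $A(S_B)=\alpha(B)e_1$. The population risk is zero. By (A.9) and obliviousness, $\mathcal E_{gen}\ge1/(8\sqrt n)$.

Let $C_0$ be the constant of Lemma C.4. If $d<C_0K$, then $\Gamma(n)\le C/\sqrt n$, and we are done. Otherwise, take $b=\min\{n,\lfloor d/(C_0K)\rfloor\}$ and the vectors $\xi_\alpha$ of Lemma C.4. Let $A(S_B)=\xi_{\alpha(B)}$. On convex combinations of at most $K$ of these vectors, define

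$$h\Big(\sum_\alpha a_\alpha\xi_\alpha;\ (j,y)\Big)=-\frac y{2\sqrt{2K}}\sum_\alpha a_\alpha\alpha_j.$$

Two such points $w,w'$ with coefficients $a,a'$ satisfy

$$\|a-a'\|_1\le\sqrt{2K}\,\|a-a'\|_2\le2\sqrt{2K}\,\|w-w'\|.$$

So $h$ is well defined and 1-Lipschitz on this set. Extend it to $W$ by $w\mapsto\inf_{w'}\{h(w';z)+\|w-w'\|\}$, where $w'$ ranges over the set. Every possible output lies in the set and has population risk zero. By (A.9),

$$\mathcal E_{gen}\ge\frac1{16\sqrt{2K}}\sqrt{\frac bn}\ge\frac1C\min\Big\{\frac1{\sqrt K},\frac1K\sqrt{\frac dn}\Big\}.$$

The worse of the two instances proves the theorem. □

### A.6 Proof of Thm. 3.2

Every learner has worst-case expected excess risk $\Omega(1/\sqrt n)$ on 1-Lipschitz linear losses [14]. This proves the theorem when $K>\min\{n,\sqrt d\}$, and also when $n$ is below any fixed constant. So assume that $K\le\min\{n,\sqrt d\}$ and that $n$ is large. Then the minimum in $\Gamma(n)$ is at least $\Gamma(n)/2$. Set

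$$\ell=\lceil\log_2(64n)\rceil,\qquad b=\min\Big\{n,\Big\lfloor\frac d{65K\ell^3}\Big\rfloor\Big\},\qquad m=\Big\lceil\frac{6Kb}n\Big\rceil+\ell.$$

Since $d/K\ge\sqrt n$, we have $b\ge1$.

**The instance.** Let $\mathcal D$ be uniform on $[2n]$. For each $b$-subset $\alpha\subseteq[2n]$, choose a unit vector $\xi_\alpha\in\mathbb R^{64b\ell^3}$ such that

$$|\langle\xi_\alpha,\xi_\beta\rangle|\le\frac1{4\ell}\qquad(\alpha\ne\beta).$$

Random sign vectors have this property with positive probability. Indeed, each pair fails with probability at most $2e^{-2b\ell}$, and there are at most $(2n)^{2b}/2$ pairs.

Split the first $K(64b\ell^3+1)\le d$ coordinates of $w$ into $K$ blocks $(x_j,y_j)$, where $y_j$ is a scalar. In each block we use a version of Feldman's function [11]:

$$h_j(w;z)=\max\Big\{0,\ \max_{\alpha\ni z}\langle\xi_\alpha,x_j\rangle-\frac{y_j}{4\ell}\Big\},\qquad h(w;z)=\frac1{2\sqrt m}\max_{J\subseteq[K],\,|J|\le m}\ \sum_{j\in J}h_j(w;z).$$

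The loss $h$ is a finite maximum of linear functions of norm at most 1. It is nonnegative and vanishes at $w=0$.

Given a subsample, $A$ draws a uniform block $j$. It also draws a uniform $b$-subset $\alpha$ of the points of $[2n]$ absent from the subsample, of which there are at least $n$. It returns $(\xi_\alpha,1)/\sqrt2$ in block $j$ and zero elsewhere. This model has zero loss at every $z\notin\alpha$, so it is an exact ERM.

**The bound.** Conditionally on the past, a call selects a given block with probability $1/K$. Its set $\alpha$ contains a given $z$ with probability at most $b/n$. A binomial variable with mean $\mu$ is at least $t\ge6\mu$ with probability at most $2^{-t}$. So, with probability at least $1/2$, every block is selected at most $\ell$ times and every $z$ lies in at most $m$ of the selected sets.

On this event, consider any convex combination $\hat w$ of the returned models. Let $\Pi_j$ be the total weight of the models in block $j$. In each occupied block, the heaviest model has weight at least $\Pi_j/\ell$. Call its set $\alpha_j$. For $z\in\alpha_j$,

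$$\sqrt2\,h_j(\hat w;z)\ge\frac{\Pi_j}\ell-\frac{\Pi_j}{4\ell}-\frac{\Pi_j}{4\ell}=\frac{\Pi_j}{2\ell}.$$

The set $J=\{j:z\in\alpha_j\}$ has size at most $m$. Use it in the definition of $h$ and average over $z$. Since $\sum_j\Pi_j=1$,

$$R_{\mathcal D}(\hat w)\ge\frac1{2\sqrt m}\cdot\frac b{2n}\cdot\frac1{2\sqrt2\,\ell}.$$

If $b=n$, then $m\le7K\ell$, and this is at least $1/(C\ell^{3/2}\sqrt K)$. Otherwise, $b\ge d/(130K\ell^3)$. Since $d\ge n$, we also have $m\le8\ell d/n$. The bound is then at least $\sqrt{d/n}/(C\ell^{9/2}K)$. □

## B Related Work

**Stability of Adversarial Training.** Stability-based generalization bounds were developed in [4]. The work of [2] gave sharp stability bounds for SGD on nonsmooth convex losses, and [26, 23] studied adversarial losses. The work of [24, 25] obtained uniformly stable algorithms from the Moreau envelope. These analyses follow a particular optimization trajectory, whereas Thm. 2.1 treats training as a black box.

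**Bagging and Weight Averaging.** Bagging is due to [5], and its stability was studied in [10]. The closest work to ours is [18, 19], which proved that bagging stabilizes arbitrary bounded algorithms, including Hilbert space-valued ones. There, a finite ensemble is compared with the infinite ensemble at a cost of order $1/\sqrt K$. Our bound (A.8) is essentially theirs. The new results are the term $\sqrt{d/n}/K$ and the matching lower bounds. The work of [3] derives risk bounds for bootstrap SGD through stability, and [13] proves that bagging is an optimal PAC learner. Weight averaging for neural networks is studied in [12, 22].

**Generalization of ERMs.** For convex Lipschitz losses, uniform convergence has worst-case rate $\sqrt{d/n}$ up to logarithms [17, 11]. For $d\le n$, a single ERM has worst-case excess risk $\tilde\Theta(d/n+1/\sqrt n)$ [11, 7]. The condition $d\ge n$ in Thm. 3.2 therefore cannot simply be dropped.

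**Information-Theoretic Tools.** Bounding correlations by mutual information, as in Lemma C.1(d), follows [16, 27, 20]. Drawing a random bias and integrating a derivative with respect to it is an idea from fingerprinting arguments [9].

## C Preliminaries

Information is measured in nats. Parts (a)–(c) of the first lemma are standard [8], and they also hold conditionally.

**Lemma C.1.**

(a) *If $Z_1,\dots,Z_m$ are independent, then $\sum_kI(Z_k;O)\le I(Z_{1:m};O)$.*

(b) *If $O_1,\dots,O_l$ are independent given $Z$, then $I(Z;O_{1:l})\le\sum_jI(Z;O_j)$.*

(c) *For a random vector $X\in\mathbb R^D$ and an independent standard Gaussian $N$,*

$$I(X;X+\eta N)\le\frac D2\log\Big(1+\frac{\mathbb E\|X\|^2}{D\eta^2}\Big)\le\frac{\mathbb E\|X\|^2}{2\eta^2}.$$

(d) *Let $B$ contain each $i$ independently with probability $p_i$, and let $\sigma_i=\mathbf 1\{i\in B\}-p_i$. If the $\xi_i$ are functions of $O$ with $\mathbb E\xi_i^2\le v$, then*

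$$\sum_{i\in V}|\mathbb E\sigma_i\xi_i|\le\sqrt{|V|\,v\,I(B;O)/2}.$$

*Proof of (d).* Pinsker's inequality and (a) give $\sum_i\mathbb E(\mathbb E[\sigma_i\mid O])^2\le I(B;O)/2$. Apply the Cauchy–Schwarz inequality. □

**Lemma C.2 (Matrix Chernoff [21, Thm. 5.1.1]).** *Let $X$ be a sum of independent positive semidefinite $D\times D$ matrices, each of norm at most $R$. Then*

$$\mathbb E\|X\|\le(e-1)\|\mathbb EX\|+R\log D.$$

*If $\mathbb EX=I$, then $\Pr[\lambda_{\min}(X)\le1/2]\le De^{-1/(8R)}$.*

**Lemma C.3 (Gaussian shifts).** *Let $\gamma$ be a standard Gaussian vector.*

(a) *If $F$ takes values in $[0,1]$ and $a$ is fixed with $0<\|a\|\le1$, then*

$$\mathbb EF(\gamma+a)\le e\,\mathbb EF(\gamma)+e^{-1/(8\|a\|^2)}.$$

(b) *Let $g$ be vector-valued with $\|g\|\le1$, and let $G(y)=\mathbb Eg(\gamma+y)$. If $a$ is random with $\|a\|\le1$, then*

$$\mathbb E\|G(a)-G(0)\|^2\le(e-1)\|\mathbb Eaa^\top\|.$$

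*Proof.* (a) At the point $\gamma+a$, the log-likelihood ratio of $\mathcal N(a,I)$ to $\mathcal N(0,I)$ is $\langle a,\gamma\rangle+\|a\|^2/2$. It exceeds 1 only if $\langle a,\gamma\rangle>1/2$. This has probability at most $e^{-1/(8\|a\|^2)}$.

(b) We have $G(y)=\mathbb E[g(\gamma)e^{\langle y,\gamma\rangle-\|y\|^2/2}]$. Expanding the exponential in Hermite polynomials gives

$$G(y)=\sum_{j\ge0}\frac{T_j[y^{\otimes j}]}{\sqrt{j!}},\qquad \sum_{j\ge0}\|T_j\|_F^2=\mathbb E\|g(\gamma)\|^2\le1,$$

where $T_j$ is the tensor of normalized Hermite coefficients of $g$ of degree $j$. For $j\ge1$, the bound $\|a\|\le1$ implies

$$\mathbb E\|T_j[a^{\otimes j}]\|^2\le\mathbb E\|T_j[a,\cdot]\|_F^2\le\|\mathbb Eaa^\top\|\,\|T_j\|_F^2.$$

Sum over $j\ge1$ using Minkowski's inequality and then the Cauchy–Schwarz inequality. □

**Lemma C.4 (Restricted isometry [1]).** *There is a universal constant $C_0$ with the following property. If $d\ge C_0Kb$, there are vectors $\xi_\alpha\in\mathbb R^d$, indexed by $\alpha\in\{\pm1\}^b$, such that*

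$$\tfrac12\|a\|_2\le\Big\|\sum_\alpha a_\alpha\xi_\alpha\Big\|\le\|a\|_2$$

*for every $a$ with at most $2K$ nonzero entries.*
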